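# The boundary of guaranteed power for sparse linear regression models with fixed design matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Xu showed that no test of a high-dimensional block of regression coefficients has guaranteed power when the design is fixed and the error variance is unknown. This paper asks how much sparsity and how much signal restore such a guarantee. The errors are normal, and the tested design is a fixed, typical realization of a Gaussian matrix. There are $m$ residual degrees of freedom and $p=m^{\nu+o(1)}$ tested coefficients, $\nu>1$. At most $k$ of them are nonzero, where $2k\log(p/k)/m\to\delta$. We prove that the maximin power tends to the level if the signal to noise ratio is below $e\delta-1$ for $1/e<\delta\le1$, or below $e^\delta-1$ for $\delta\ge1$. The second boundary is sharp for every $\nu>1$, and the first is sharp in the limit $\nu\downarrow1$. In that limit, every positive signal to noise ratio is detectable precisely up to $\delta=1/e$, the strong neighborliness threshold of Donoho and Tanner. The main tool is a general reweighting theorem, which upgrades a crude Gaussian approximation to one in total variation.

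**Keywords** Detection boundary · Fixed design matrix · High-dimensional test · Least favourable prior · Unknown variance

**Mathematics Subject Classification (2020)** 62J05 · 62C20 · 62H15

## 1 Introduction

We work with the linear model

$$\mathbf y=\mathbf X_a\boldsymbol\beta_a+\mathbf X_b\boldsymbol\beta_b+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N_n(0,\phi^{-1}\mathbf I_n),\tag{1}$$

in which $\mathbf X_a$ is $n\times q$, $\mathbf X_b$ is $n\times p$, and $\boldsymbol\theta=(\boldsymbol\beta_a,\boldsymbol\beta_b,\phi)$ is unknown. Put $m=n-q$. The problem is to test

$$\mathcal H_0:\boldsymbol\beta_b=0\quad\text{against}\quad\mathcal H_1:\boldsymbol\beta_b\ne0\tag{2}$$

when $p$ is much larger than $m$.

Wang and Xu (2021) proved that if the design is fixed and has rank $n$, every nontrivial test has power below its level at alternatives with arbitrarily large signal to noise ratio. Like Goeman et al. (2006), they therefore aimed at average power. They also stressed the contrast with random designs, for which moment methods are available (Zhong and Chen 2011). For a standard Gaussian random design with $p=o(n^2)$, such methods detect every fixed positive signal to noise ratio, with no sparsity assumption (Dicker 2014). This raises the question of exactly when power can be guaranteed for the one design that was observed.

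The usual restriction is that $\boldsymbol\beta_b$ has at most $k$ nonzero entries. Arias-Castro et al. (2011), Ingster et al. (2010) and Carpentier et al. (2020) found detection boundaries or rates when $k\log(p/k)$ is small compared with $n$. For $k\le p^{1/2-\varepsilon}$ and unknown variance, Ingster et al. (2010) also showed that detection is impossible if $k\log p/n\to\infty$. For $k\le p^{1/3}$, Verzelen (2012) showed that the required signal grows exponentially in $k\log p/n$, with unspecified constants, both for random designs and for the worst fixed design. The closest sharp result is due to Reeves et al. (2019). For random designs, binary coefficients, $k\le p^{1/2-\varepsilon}$ and a large signal to noise ratio $\rho$, they located the transition at $n=2k\log(p/k)/\log(1+\rho)$.

These lower bounds use priors that do not depend on the design. When $p=o(n^2)$, moment methods detect all such priors at constant signal to noise ratio. A different construction is therefore needed in the range where fixed and random designs differ.

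We study the critical regime $2k\log(p/k)/m\to\delta$, with $\log p/\log m\to\nu>1$, for a fixed realization of a Gaussian design. Define

$$\rho^*(\delta)=\begin{cases}0,&0<\delta\le1/e,\\ e\delta-1,&1/e\le\delta\le1,\\ e^{\delta}-1,&\delta\ge1.\end{cases}\tag{3}$$

There are three contributions. First, we prove that below $\rho^*(\delta)$ no test is asymptotically better, in the maximin sense, than one that ignores the data. Second, we give tests that attain this boundary, for every $\nu>1$ if $\delta\ge1$ and in the limit $\nu\downarrow1$ if $\delta<1$. Third, we prove a reweighting theorem that builds least favourable priors from estimates on the exponential scale only. This theorem does not refer to regression.

Section 2 states the impossibility results and Section 3 gives the matching tests. Section 4 constructs the priors, and Section 5 concludes. All proofs are in the Appendix.

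## 2 Nonexistence of tests with guaranteed power

**Assumption 1** *In model (1), $\mathbf X_a$ is deterministic with rank $q$, and $m=n-q\to\infty$. Moreover, $k\le m$ and*

$$\frac{\log p}{\log m}\to\nu\in(1,\infty),\qquad\frac{2k\log(p/k)}{m}\to\delta\in(0,\infty).$$

*The matrix $\mathbf X_b$ is drawn once, with independent $\mathcal N(0,1)$ entries, and is then held fixed.*

Under this assumption $k\asymp m/\log m$. The phrase "for most designs" means with probability tending to one over the draw of $\mathbf X_b$. Size and power are always computed with the design fixed.

Let the columns of $\tilde{\mathbf U}_a$ be an orthonormal basis of the orthogonal complement of the column space of $\mathbf X_a$. Put $\mathbf y^*=\tilde{\mathbf U}_a^\top\mathbf y$ and $\mathbf X=\tilde{\mathbf U}_a^\top\mathbf X_b$. The columns $x_1,\dots,x_p$ of $\mathbf X$ are independent draws from $\gamma=\mathcal N_m(0,\mathbf I_m)$. We write $|\cdot|$ for the Euclidean norm and $\|f\|_a=(\int|f|^a\,d\gamma)^{1/a}$.

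For $\rho>0$ and a fixed $\alpha\in(0,1)$, define

$$\Theta_1(\rho)=\{\boldsymbol\theta:\|\boldsymbol\beta_b\|_0\le k,\ \phi|\mathbf X\boldsymbol\beta_b|^2\ge m\rho\},\qquad\Pi(\rho)=\sup_\varphi\inf_{\boldsymbol\theta\in\Theta_1(\rho)}\mathrm E_{\boldsymbol\theta}\,\varphi(\mathbf y).$$

Here $\|\boldsymbol\beta_b\|_0$ counts nonzero entries, and the supremum is over all level $\alpha$ tests, which may depend on the design. Thus $\Pi(\rho)\ge\alpha$ is the largest power that can be guaranteed.

**Theorem 1** *Suppose Assumption 1 holds and $0<\rho<\rho^*(\delta)$. Then $\Pi(\rho)\to\alpha$ in probability.*

For $1<\nu<2$ the random design boundary is zero, so all of $\rho^*(\delta)$ is the cost of fixing the design. The next theorem shows that $\delta=1/e$ remains significant at every signal strength.

**Theorem 2** *Suppose Assumption 1 holds with $\delta>1/e$. Fix any $\rho>0$ and $\varepsilon\in(0,1)$. For most designs there is a prior on $\Theta_1(\rho)$ under which the law of $\mathbf y^*$ is within $o(1)$, in total variation, of a law $\mathcal Q$ satisfying*

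$$\Big|\int S\,d\mathcal Q-\int S\,d\gamma\Big|\le o(1)\,\|S\|_2$$

*uniformly over all polynomials $S$ of degree at most $m^{1-\varepsilon}$.*

*Remark 1* Bounds of this kind are commonly taken as evidence of computational hardness (Hopkins 2018). They do not prove it.

## 3 Tests attaining the boundary

### 3.1 Test statistics

Let $v_j=x_j^\top\mathbf y^*/|\mathbf y^*|$, let $\hat F$ be the empirical distribution function of $v_1,\dots,v_p$, and let $\Phi$ be the standard normal distribution function. The test $\varphi_1$ rejects if

$$\max_j|v_j|>3\sqrt{\log p}\qquad\text{or}\qquad\sup_z|\hat F(z)-\Phi(z)|>m^{-1/3}.$$

It runs in polynomial time and does not use $k$.

For a set $A$ of $k$ columns, let $\lambda_A$ be the smallest eigenvalue of $\mathbf X_A^\top\mathbf X_A/m$. Let $R_A^2$ be the fraction of $|\mathbf y^*|^2$ explained by these columns. The test $\varphi_2^{\lambda,t}$ rejects if

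$$\lambda_A\le\lambda\quad\text{and}\quad R_A^2\ge t^2\qquad\text{for some }A\text{ with }|A|=k.$$

For $\lambda=\infty$ this is the familiar scan over submodels; compare Verzelen (2012). For $\lambda<1$ only ill-conditioned submodels are scanned, which permits a smaller critical value.

### 3.2 Critical values

Put $\mathcal I(\lambda)=\lambda-1-\log\lambda$ for $0<\lambda\le1$, and $\mathcal I(\infty)=0$.

**Proposition 1** *Suppose Assumption 1 holds. The size of $\varphi_1$ tends to zero in probability. So does the size of $\varphi_2^{\lambda,t}$, for $0\le t<1$, provided*

$$\mathcal I(\lambda)-\log(1-t^2)>\delta.\tag{4}$$

### 3.3 Power analysis

**Theorem 3** *Suppose Assumption 1 holds and $\rho>\rho^*(\delta)$.*

*(i) If $\delta\ge1$, then $\Pi(\rho)\to1$ in probability. This is achieved by a test $\varphi_2^{\infty,t}$.*

*(ii) If $\delta<1$, there is $\nu_0=\nu_0(\delta,\rho)>1$ such that $\Pi(\rho)\to1$ in probability whenever $\nu<\nu_0$. This is achieved by a test $\max(\varphi_1,\varphi_2^{\lambda,t})$, and by $\varphi_1$ alone if $\delta<1/e$.*

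*Remark 2* The middle branch of (3) arises as follows. The $k$ largest $v_j^2$ sum to about $\delta m$ under the null hypothesis. For a noiseless signal supported on $A$ they sum to at least $\lambda_Am$. So a signal can hide only in submodels with $\lambda_A\le\delta$. There are about $\exp\{m(\delta-\mathcal I(\delta))/2\}=(e\delta)^{m/2}$ of these, and scanning them succeeds when $1+\rho>e\delta$.

*Remark 3* The equation $\delta=1/e$ reads $m\sim2ek\log(p/k)$. This is the asymptotic threshold for $\ell_1$ minimization to recover every $k$-sparse vector from noiseless Gaussian measurements (Donoho 2006; Donoho and Tanner 2009). There it describes one algorithm. By Theorem 1, it is a barrier for all tests.

## 4 Least favourable priors

Let $T_uf(x)=\mathrm Ef(e^{-u}x+\sqrt{1-e^{-2u}}\,Z)$ be the Ornstein–Uhlenbeck semigroup. Here and below, $Z$ is an independent standard normal vector. For a finite measure $\pi$, let $T_u\pi$ be the $\gamma$-density of its image under this kernel.

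Fix $r\in(1,2]$, $u>0$ and $c\in(0,1)$, and put $K=m^{1-c}$. Consider the following condition on a finitely supported nonnegative measure $\pi$ and a real function $f$ on $\mathbb R^m$:

$$\pi(\mathbb R^m)\ge2e^{-K},\qquad\|f\|_r\le e^K,\qquad\|T_u\pi-T_uf\|_r\le e^{-cm}.\tag{5}$$

The function $f$ may take negative values, and the normalized law of $T_u\pi$ may be asymptotically singular to $\gamma$. Decreasing $c$ preserves the condition.

**Proposition 2** *Suppose Assumption 1 holds. Let $s\ge1$ and $t=e^{-u}\in(0,1)$ satisfy*

$$s\delta>1,\qquad\mathcal I(1/s)-\log(1-t^2)<\delta.\tag{6}$$

*Then there are $r$ and $c$ such that, for most designs, (5) holds for some $f$ and some $\pi$ supported on $\{\mathbf X\beta:\|\beta\|_0\le k\}$.*

The main step removes all of the remaining discrepancy.

**Theorem 4** *Fix $r,u,c$ as above and $u'>u$. There are $c'>0$, $a_m\in(0,1)$ and $\varepsilon_m\to0$, depending only on these constants, with the following property. Whenever (5) holds, there is a random pair $(\mu,W)$, with $\mu$ in the support of $\pi$, such that*

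*(a) $\Pr(|W-a_m\mu|>m^{1/2-c'})\le\varepsilon_m$;*

*(b) the law of $e^{-u'}W+\sqrt{1-e^{-2u'}}\,Z$ is within $\varepsilon_m$ of $\gamma$ in total variation;*

*(c) $|\mathrm ES(W)-\int S\,d\gamma|\le\varepsilon_m\|S\|_2$ for every polynomial $S$ of degree at most $K$.*

The proof repeatedly adds a little noise and divides by a smooth version of the current density. Each round reduces $K$ by a power of $m$. The weights are close to polynomials of degree $o(m)$, so calculations made with $f$ transfer to $\pi$.

*Remark 4* Theorem 4 is a general form of quiet planting, an idea of Krzakala and Zdeborová (2009). The replacement of a sparse measure by a function is in the spirit of Green and Tao (2008). The local comparison of moments in the proof is related to the hyperconcentration of O'Donnell et al. (2020).

The vector $W$ is only approximately a sparse combination of columns. The last step restores exact sparsity.

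**Proposition 3** *Suppose Assumption 1 holds, and fix $\sigma,c'>0$. There is $v_m\to0$ such that, for most designs, the following holds uniformly over $h\in\mathbb R^m$ with $|h|\le m^{1/2-c'}$. There is a random $\hat\beta$, whose law depends measurably on $h$, such that*

$$\Pr\{\|\hat\beta\|_0>m(\log m)^{-3/2}\}\to0,\qquad d_{\rm TV}\big(\mathbf X\hat\beta+\sigma Z,\ h+\sqrt{\sigma^2+v_m}\,Z\big)\to0.$$

## 5 Conclusions

For a fixed Gaussian design with normal errors of unknown variance, power cannot be guaranteed below the boundary (3). The boundary is exact for $\delta\ge1$. For $\delta<1$ we have shown it to be exact only in the limit $\nu\downarrow1$, and its value at a fixed $\nu$ remains open. Our lower bound needs $p/m$ to grow polynomially, so it does not cover $p\asymp m$.

## Appendix

Constants $C$ do not depend on $m$ and may change from line to line. We use the following dimension-free facts.

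- **Hypercontractivity** (Janson 1997, Chapter 5). For $a\ge2$ and $e^{2u}\ge a-1$, $\|T_uf\|_a\le\|f\|_2$. Hence $\|S\|_a\le(a-1)^{d/2}\|S\|_2$ for polynomials of degree $d$.
- **Reverse hypercontractivity** (Borell 1982). If $f\ge0$, $b\le a<1$ and $1-b\le e^{2u}(1-a)$, then $\|T_uf\|_b\ge\|f\|_a$.
- **Analyticity** (Stein 1970, Chapter III). For $1<a<\infty$, $T_z$ is an analytic family of contractions of $L^a(\gamma)$ in a sector $|\arg z|\le\vartheta$, where $\vartheta\in(0,\pi/2)$ depends only on $a$.

We also use Hölder's inequality in the form

$$\frac{\|g\|_1}{\|g\|_a}\le\Big(\frac{\|g\|_r}{\|g\|_1}\Big)^{(1/a-1)/(1-1/r)},\qquad0<a<1<r.\tag{7}$$

Let $\mathcal S(v,B)=\{T_v\chi:\|\chi\|_\infty\le B\}$. This class increases as $v$ decreases.

**Lemma 1** *Suppose $(e^{2u}-1)^{-1}=\sum_i(e^{2u_i}-1)^{-1}$ and $1/a=\sum_i1/a_i<1$. Then $\prod_iT_{u_i}\chi_i=T_u\chi$ for some $\chi$ with $\|\chi\|_a\le\prod_i\|\chi_i\|_{a_i}$. If there are $l$ factors and all $u_i=v$, the same holds with $u=v/l$.*

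*Proof* The variables $Y_i=e^{-u_i}x+\sqrt{1-e^{-2u_i}}Z_i$ are rescaled independent normal observations of $x$, with precisions $(e^{2u_i}-1)^{-1}$. A weighted sum $Y$ of them is sufficient for $x$ and has the law of $e^{-u}x+\sqrt{1-e^{-2u}}Z$. Take $\chi(Y)=\mathrm E[\prod_i\chi_i(Y_i)\mid Y]$. When $x\sim\gamma$, all of $Y_i$ and $Y$ have law $\gamma$, so the norm bound follows from the inequalities of Jensen and Hölder. The last claim follows from $(e^{2v}-1)/l\ge e^{2v/l}-1$. ∎

The next lemma is the dual form of a tail space estimate of Mendel and Naor (2014), and we use their argument.

**Lemma 2** *For $a\ge2$ there are $C$ and $A$, depending only on $a$, with the following property. For $v\le1$, $J\ge1$ and $Q\in\mathcal S(v,B)$, there is a polynomial $\hat Q$ of degree at most $CJv^{-A}$ with $\|Q-\hat Q\|_a\le Be^{-J}$.*

*Proof* Write $Q=T_v\chi$. By duality it suffices to bound $\Psi(v)$, where $\Psi(z)=\int gT_z\chi\,d\gamma$, $\|g\|_{a/(a-1)}=1$, and $g$ annihilates polynomials of degree at most $d$.

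The function $\Psi$ is analytic and bounded by $B$ in the sector. We may remove the Hermite components of $\chi$ of degree at most $d$ without changing $\Psi$. Hypercontractivity then gives $|\Psi(z)|\le Be^{-d}$ when $\operatorname{Re}z\ge1+\frac12\log(a-1)$, and hence on an arc $|z|=R$ of the sector, with $R=R(a)>1$.

Put $A=\pi/(2\vartheta)$. The harmonic function $\operatorname{Re}(z/R)^A$ vanishes on the sides of the sector and is at most one on the arc. The maximum principle gives $|\Psi(v)|\le B\exp\{-d(v/R)^A\}$. ∎

For a tensor of order at least two, a *flattening* is a matrix obtained by splitting the indices into nonempty sets of row and column indices. Let $\|\cdot\|_\flat$ be the largest operator norm of a flattening.

**Lemma 3** *If tensors $S_1,S_2$ are contracted along one or more pairs of indices and each keeps a free index, the result has $\|\cdot\|_\flat\le\|S_1\|_\flat\|S_2\|_\flat$.*

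*Proof* Fix a flattening of the result. After exchanging the tensors if necessary, $S_1$ has a free row index and $S_2$ has a free column index. Flatten $S_1$ to $M_1$, with its free row indices as the only rows. Flatten $S_2$ to $M_2$, with its free column indices as the only columns. Up to the order of indices, the given flattening is $(M_1\otimes\mathbf I)(\mathbf I\otimes M_2)$. ∎

The proofs of Theorems 1 and 2 use the three results of Section 4, which are proved independently below.

***Proof of Theorem 1*** Choose $t$ with $\rho<t^2/(1-t^2)<\rho^*(\delta)$. Take $s=1$ if $\delta>1$, and $s$ slightly larger than $1/\delta$ otherwise. Since $\delta-\mathcal I(\delta)=\log(e\delta)$ for $\delta\le1$, condition (6) holds at $t$, and therefore at some $t'>t$.

Apply Proposition 2 with $t'$ and with sparsity $k-\lceil m(\log m)^{-3/2}\rceil\sim k$. Then apply Theorem 4 with $e^{-u'}=t$, and write $\mu=\mathbf X\beta'$. Given $(\mu,W)$, draw $\hat\beta$ from Proposition 3 with $h=t(W-a_m\mu)$ and $\sigma^2=1-t^2$. On the exceptional event in (a), set $\hat\beta=0$.

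Put $\boldsymbol\beta_b=ta_m\beta'+\hat\beta$ and $\phi=\sigma^{-2}$. Then $\|\boldsymbol\beta_b\|_0\le k$ with probability tending to one, and

$$d_{\rm TV}\big(\mathbf y^*,\ tW+\sqrt{\sigma^2+v_m}\,Z\big)\to0.\tag{8}$$

Part (c), applied to $S(x)=(|x|^2/m-1)^2$, gives $|W|^2/m\to1$ in probability. Hence $|\mathbf y^*|^2/m\to1$. Since the noise is independent of $\boldsymbol\beta_b$, it follows that $|\mathbf X\boldsymbol\beta_b|^2/m\to t^2$.

Choose $\boldsymbol\beta_a$ so that the projection of the mean onto the column space of $\mathbf X_a$ is an independent centered normal vector, with variance $t^2+v_m$ in each direction. This prior gives mass $1-o(1)$ to $\Theta_1(\rho)$, and we condition it on that set. By (8) and (b), the marginal law of $\mathbf y$ is within $o(1)$ of the null law $\mathcal N_n(0,(1+v_m)\mathbf I_n)$. Every level $\alpha$ test thus has average power at most $\alpha+o(1)$. ∎

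***Proof of Theorem 2*** Since $\delta>1/e$, condition (6) holds for some $s$ and a small $t'$. Obtain $W$ from Proposition 2 and Theorem 4, with $c\le\varepsilon$. Choose any $t<1$ with $t^2/(1-t^2)>\rho$, and construct the prior as above. The proofs of (8) and of membership in $\Theta_1(\rho)$ used only (a) and (c).

Rescale the model by $(1+v_m)^{-1/2}$, and let $\mathcal Q$ be the law of the rescaled second vector in (8). Then $\int S\,d\mathcal Q=\mathrm E(T_vS)(W)$ for some $v>0$. Since $T_v$ preserves degrees and Gaussian means and contracts $L^2(\gamma)$, (c) completes the proof. ∎

***Proof of Proposition 1*** The size does not depend on the nuisance parameters. By Markov's inequality it suffices to bound its average over the design. Under the joint null law the $v_j$ are independent standard normal variables. A union bound and the Dvoretzky–Kiefer–Wolfowitz inequality settle the case of $\varphi_1$.

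Given the design, $R_A^2$ has the ${\rm Beta}(k/2,(m-k)/2)$ law. Since $k=o(m)$,

$$\Pr(R_A^2\ge t^2\mid\mathbf X)\le e^{o(m)}(1-t^2)^{m/2}.$$

For a fixed unit vector $b$ and $\lambda\le1$, Chernoff's bound gives $\Pr(|\mathbf X_Ab|^2\le m\lambda)\le e^{-m\mathcal I(\lambda)/2}$. For large $C$, the event $\|\mathbf X_A\|_{\rm op}>C\sqrt m$ has smaller probability. An $\varepsilon$-net of the unit sphere of $\mathbb R^k$ has $e^{o(m)}$ points. Letting $\varepsilon\downarrow0$ gives $\Pr(\lambda_A\le\lambda)\le e^{-m\mathcal I(\lambda)/2+o(m)}$. There are $e^{m\delta/2+o(m)}$ sets $A$, so (4) suffices. ∎

***Proof of Theorem 3*** By scale invariance, write $\mathbf y^*=\mu+\sigma Z$ with $|\mu|^2=mt^2$, $\sigma^2=1-t^2$ and $t^2\ge\rho/(1+\rho)$. Let $A$ be a set of size $k$ containing the support of $\boldsymbol\beta_b$. Uniformly over alternatives, $|\mathbf y^*|/\sqrt m=1+O_P(m^{-1/2})$ and $R_A^2\ge t^2-o_P(1)$.

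Choose $t_0^2<\rho/(1+\rho)$ with $(1-t_0^2)^{-1}>1+\rho^*(\delta)$. If $\delta\ge1$, then (4) holds for $(\infty,t_0)$, which proves (i).

If $\delta<1$, then (4) holds for $(\lambda,t_0)$ with some $\lambda\in(\delta,1)$. The test $\varphi_2^{\lambda,t_0}$ covers all alternatives with $\lambda_A\le\lambda$. If $\delta<1/e$, we can also require $\mathcal I(\lambda)>\delta$, and then most designs have no such $A$. It remains to show that $\varphi_1$ covers the case $\lambda_A>\lambda$.

Assume $\nu\le2$. Most designs satisfy $\max_j\big||x_j|/\sqrt m-1\big|\le m^{-0.45}$ and $\|\mathbf X\|_{\rm op}^2\le Cp$. Put

$$a_j=x_j^\top\mu/|\mu|,\qquad w_j=ta_j+\sigma x_j^\top Z/|x_j|.$$

Since $\mu$ lies in the span of $\mathbf X_A$, we have $\sum_{j\in A}a_j^2\ge\lambda m$. If $t\max_j|a_j|>5\sqrt{\log p}$, the maximum statistic rejects with probability tending to one. Otherwise, with probability tending to one,

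$$\max_j|w_j|\le8\sqrt{\log p},\qquad\max_j|v_j-w_j|\le m^{-0.4}.\tag{9}$$

Let $d$ be the largest even integer not exceeding $\lambda m/k$. With $\zeta\sim\mathcal N(0,1)$, define the real polynomial $H(w)=t^{-d}\mathrm E(w+i\sigma\zeta)^d$. Then $\mathrm EH(w_j)=a_j^d$ and $\mathrm EH(\zeta)=(d-1)!!$. Jensen's inequality and $d/2\sim(\lambda/\delta)\log(p/k)$ give

$$\frac1p\sum_j\mathrm EH(w_j)\ge\frac kp\,d^{d/2},\qquad\mathrm EH(\zeta)\le2d^{d/2}e^{-d/2}=o\Big(\frac kp\,d^{d/2}\Big).\tag{10}$$

We have $|H(w)|+|H'(w)|\le C^d(|w|+\sqrt d)^d$. Thus $H$ and $H'$ are bounded by $(C\log m)^{d/2}$ on $|w|\le8\sqrt{\log p}$, and also in $L^2$ under the laws of $\zeta$ and of each $w_j$. Here $C$ depends only on $\delta$ and $\rho$. Since $d/\log m\to2\lambda(\nu-1)/\delta$, for $\nu$ close enough to one this bound is at most $d^{d/2}m^{0.01}$, and $k/p\ge m^{-0.01}$.

The Gaussian Poincaré inequality now bounds the variance of $p^{-1}\sum_jH(w_j)$ by $Cd^dm^{-0.98}$. By (10), with probability tending to one,

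$$\frac1p\sum_jH(w_j)-\mathrm EH(\zeta)\ge\tfrac12d^{d/2}m^{-0.01}.$$

If $\varphi_1$ accepts and (9) holds, the empirical distribution function of the $w_j$ is within $2m^{-1/3}$ of $\Phi$. Integrate by parts on $|w|\le8\sqrt{\log p}$, and use the Cauchy–Schwarz inequality for the normal tail. This bounds the same difference by $d^{d/2}m^{-1/4}$, a contradiction. All the estimates are uniform over alternatives. ∎

***Proof of Proposition 2*** As in sparse superposition codes (Joseph and Barron 2012), form $k$ disjoint groups of $M=\lfloor p/k\rfloor$ columns. Let $\beta$ range over the $M^k$ vectors with one entry $\sqrt{s/k}$ in each group and zeros elsewhere. Let $\pi$ give to $\mathbf X\beta$ the mass

$$M^{-k}s^{m/2}\exp\{-(1-1/s)|\mathbf X\beta|^2/2\}.$$

The factor after $M^{-k}$ is the density of $\gamma$ with respect to $\mathcal N_m(0,s\mathbf I_m)$, so $\mathrm E\pi=\gamma$. Let $\pi=\sum_{A\subset\{1,\dots,k\}}\pi_A$ be the Hoeffding decomposition with respect to the independent groups.

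For fixed $y$, $T_u\pi(y)$ is a $k$-sample U-statistic, with a kernel $L_y$ that takes one column from each group. Its component $A$ is an average of kernels centered in each argument in $A$. The inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum Y_i|^r\le2\sum\mathrm E|Y_i|^r$ for independent centered variables and $1\le r\le2$. Apply it in each group of $A$. Each centering costs a factor of at most two in $L^r$, so

$$\mathrm E\|T_u\pi_A\|_r^r\le(8M^{1-r})^{|A|}\int\mathrm E\big(\mathrm E[L_y\mid\text{arguments in }A]\big)^r\,\gamma(dy).\tag{11}$$

Put $h=|A|/k$, and let $V$ be the sum of the arguments in $A$ divided by $\sqrt{|A|}$. The conditional expectation in (11) is a likelihood ratio for $(V,y)$. It compares $m$ independent centered normal pairs with covariance

$$\Sigma=\begin{pmatrix}1-h+h/s&t\sqrt{h/s}\\ t\sqrt{h/s}&1\end{pmatrix}$$

with standard normal pairs. For small $\varepsilon=r-1$, the integral equals

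$$\{\det(\Sigma)^{\varepsilon}\det(r\mathbf I_2-\varepsilon\Sigma)\}^{-m/2}=\exp\{\varepsilon m\Lambda_t(h)/2\},$$

where

$$\Lambda_t(h)=-\log\Big(1-h+\frac{h(1-t^2)}s\Big)-\frac1\varepsilon\log\Big(1+\varepsilon h\Big(1-\frac{1+\varepsilon t^2}s\Big)\Big).$$

If $h<1$, then $\pi_A$ has a $\gamma$-density, and the same bound holds for this density with $t=1$.

The function $\Lambda_t$ is convex and vanishes at zero. Moreover, $\Lambda_1'(0)=(1+\varepsilon)/s$, and $\Lambda_t(1)\to\mathcal I(1/s)-\log(1-t^2)$ as $\varepsilon\downarrow0$. By (6), we can choose $\varepsilon>0$, $\delta_0<\delta$ and $h_0\in(0,1)$ such that $\Lambda_t(h)\le\delta_0h$ on $[0,1]$ and $\Lambda_1(h)\le\delta_0h$ on $[0,h_0]$. Since $m/(2k)\sim\delta^{-1}\log M$, there is $c_0>0$ such that

$$(\mathrm E\|T_u\pi_A\|_r^r)^{1/r}\le M^{-c_0|A|}\ \text{ for all }A,\qquad(\mathrm E\|\pi_A\|_r^r)^{1/r}\le M^{-c_0|A|}\ \text{ for }|A|\le h_0k.$$

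Let $f$ be the density of $\sum_{|A|\le h_0k}\pi_A$. Then

$$\mathrm E\|f\|_r\le\exp(kM^{-c_0}),\qquad\mathrm E\|T_u\pi-T_uf\|_r\le2^kM^{-c_0h_0k}.$$

Since $\nu>1$, we have $kM^{-c_0}\le m^{1-c_1}$ for some $c_1\in(0,1)$. Markov's inequality gives the last two conditions in (5) for small $c$.

It remains to bound $\mathcal Z=\pi(\mathbb R^m)$ from below. We have $\mathrm E\mathcal Z=1$, and $\mathcal Z\le\|T_u\pi\|_r$ gives $(\mathrm E\mathcal Z^r)^{1/r}\le\exp(m^{1-c_1})$. Hölder's inequality yields $\Pr(\mathcal Z\ge1/2)\ge\exp(-Cm^{1-c_1})$.

Put $F=\frac m2\log s-\log\mathcal Z\ge0$ and $b=(1-1/s)/2$. Let $\langle\cdot\rangle$ denote the average over $\beta$ with the normalized weights. Nonnegativity of relative entropy gives $F\ge b\langle|\mathbf X\beta|^2\rangle$, so

$$|\nabla_{\mathbf X}F|^2\le4b^2s\langle|\mathbf X\beta|^2\rangle\le4bsF.$$

Thus $\sqrt F$ has a bounded Lipschitz constant. By Gaussian concentration, most designs satisfy $\sqrt F\le(\frac m2\log s+\log2)^{1/2}+Cm^{(1-c_1)/2}$. For them, $\log\mathcal Z\ge-Cm^{1-c_1/2}$. Take $c<c_1/2$. ∎

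***Proof of Theorem 4*** Put $r'=r/(r-1)$, $\tau=m^{-\eta}$, $N=\lceil1/\eta\rceil+1$ and $J=K/\tau^3$. The constant $\eta>0$ is chosen in Step 1. Integrals without a specified measure are with respect to $\gamma$.

Let $\Omega=(\mathbb R^m)^{2N+1}$ have coordinates $(\xi_0,z_1,\dots,z_{2N})$, and define

$$\xi_j=e^{-\tau}\xi_{j-1}+\sqrt{1-e^{-2\tau}}\,z_j.$$

Let $\mathrm E$ denote the standard Gaussian expectation on $\Omega$, under which $(\xi_j)$ is a stationary reversible chain. Let $\bar\pi=\pi\otimes\gamma^{\otimes2N}$. The semigroup on $\Omega$ satisfies $T_v(\chi\circ\xi_j)=(T_v\chi)\circ\xi_j$.

*Step 1: transfer and positivity.* Let $S$ be a polynomial of degree $d$ on $\Omega$, and let $|\varphi|\le1$. Define $u''$ by

$$(e^{2u}-1)^{-1}=(e^{2u'}-1)^{-1}+(e^{2u''}-1)^{-1}.$$

By hypercontractivity, $S=T_{u''}\tilde S$ with $\|\tilde S\|_{r'}\le C^d\|S\|_2$. By Lemma 1, $ST_{u'}\varphi=T_u\chi$ with the same bound on $\|\chi\|_{r'}$. Hence (5) gives

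$$\Big|\int ST_{u'}\varphi\,d\bar\pi-\mathrm E[f(\xi_0)\,ST_{u'}\varphi]\Big|\le C^d\|S\|_2\,e^{-cm}.\tag{12}$$

Call a function $Q$ on $\Omega$ *admissible* if $Q\in\mathcal S(\tau^{14},e^J)$. Apply Lemma 2 with $a=4r'$, and fix $\eta<c/(3+14A)$. Every admissible $Q$ then has a polynomial approximation $\hat Q$ of degree $o(m)$ with

$$\|Q-\hat Q\|_{4r'}\le e^{-4J},\qquad\|Q^2-\hat Q^2\|_{2r'}\le3e^{-3J}.\tag{13}$$

Since $\int\hat Q^2d\bar\pi\ge0$, (12) with $\varphi=1$ and (13) imply

$$\mathrm E[f(\xi_0)Q^2]\ge-e^{-J}\qquad\text{for all admissible }Q.\tag{14}$$

Also, $\int f\ge e^{-K}$ for large $m$.

*Step 2: the iteration.* Set $f_0=f$, $K_0=K$ and $K_i=\max(1,\tau K_{i-1})$. For $i=1,\dots,N$ we construct $Q_i\in\mathcal S(\tau^5,e^{K_{i-1}/\tau^2})$ such that $f_i=Q_i^2\,T_{2\tau}f_{i-1}$ satisfies

$$\|f_i\|_2\le e^{C\tau^2K_{i-1}},\qquad\int f_i\ge(1-o(1))\,e^{-C\tau^2K_{i-1}}.\tag{15}$$

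These bounds imply $\|f_i\|_r\le e^{K_i}$ and $\int f_i\ge e^{-K_i}$, which is the induction hypothesis. Assume it for $i-1$. Write $\kappa=K_{i-1}$, $\kappa_0=\kappa/\tau^2$ and $s=\tau^5$. Define

$$g=T_\tau f_{i-1},\qquad\tilde g=|g|+e^{-\kappa_0},\qquad H=T_\tau\tilde g,\qquad Q_i=T_s\big[(T_{\tau-s}\tilde g)^{-1/2}\big].$$

Then $Q_i\in\mathcal S(s,e^{\kappa_0/2})$, and Jensen's inequality gives $Q_i^2\ge1/H$.

*Step 3: the upper bound in (15).* Fix $x$ and put $\tilde g_x(z)=\tilde g(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,z)$. Then

$$Q_i(x)^{-2}=\|T_v\tilde g_x\|_{-1/2},\qquad e^{-2v}=\frac{e^{2s}-1}{e^{2\tau}-1}\le\tau^4.$$

By reverse hypercontractivity, this is at least $\|\tilde g_x\|_a$ with $a=1-\frac32\tau^4$. Since $\|\tilde g_x\|_1=H(x)\ge e^{-\kappa_0}$, (7) gives

$$Q_i^2H\le\{e^{\kappa_0}(T_\tau\tilde g^r)^{1/r}\}^{\omega},\qquad\omega\le C\tau^4.$$

Now $|f_i|\le Q_i^2H$ and $2\omega\le r$. Hence $\|f_i\|_2\le(e^{\kappa_0}\|\tilde g\|_r)^\omega\le e^{C\tau^2\kappa}$.

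*Step 4: the mass without signs.* Put $w=T_\tau(Q_i^2)$, so that $\int f_i=\int wg$. We have $\|g\|_1\ge e^{-\kappa}$ and $\|g\|_r\le e^\kappa$. Reverse hypercontractivity and (7) give

$$\big\|T_\tau|g|\big\|_{-\tau}\ge\|g\|_{\tau/2}\ge e^{-C\kappa/\tau}.$$

By Markov's inequality, $\gamma(T_\tau|g|<e^{-\kappa_0/2})\le\exp\{C\kappa-\kappa/(2\tau)\}\to0$. Together with Step 3, this yields

$$1-o(1)\le\int\frac{T_\tau|g|}{H}\le\int w|g|\le e^{C\tau^2\kappa}.\tag{16}$$

*Step 5: there is little cancellation.* Let $v\ge\tau^9$, $G=T_v\operatorname{sign}(g)$ and $B=e^{\tau^2\kappa}$. Let $R_\pm$ be the Taylor polynomial in $G$ of $\sqrt{B\pm G}$, of degree $l=\lceil4\tau^{-4}\rceil$. The absolute Taylor coefficients of $\sqrt{1-x}$ sum to two. Therefore

$$|R_\pm^2-(B\pm G)|\le4B^{-l}\le4e^{-4\kappa_0},$$

and $R_\pm\in\mathcal S(\tau^9/l,2\sqrt B)$ by Lemma 1. The same lemma shows that $R_\pm(\xi_{2i-1})\prod_{j\le i}Q_j(\xi_{2j})$ is admissible for large $m$. By reversibility, (14) for this function reads $\int wgR_\pm^2\ge-e^{-J}$. Using both signs and (16), we obtain

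$$\Big|\int wg\,T_v\operatorname{sign}(g)\Big|\le B\int f_i+e^{-\kappa_0},\qquad v\ge\tau^9.\tag{17}$$

We continue this inequality to $v=0$. By Lemma 1, $wg=T_{\tau/2}\chi$ with $\|\chi\|_r\le e^{2\kappa_0}$. Hence

$$\Psi(z)=\int\operatorname{sign}(g)\,T_{\tau/2+z}\chi$$

is analytic and bounded by $e^{2\kappa_0}$ in a disc $|z|\le c_r\tau$. It satisfies $\Psi(0)=\int w|g|$, and (17) bounds it on the segment $[\tau^9,c_r\tau]$.

In the disc slit along this segment, the harmonic measure of the circle seen from zero is $\omega'=\frac4\pi\arctan\sqrt{\tau^8/c_r}\le C\tau^4$ (Garnett and Marshall 2005, Chapter III). Subharmonicity of $\log|\Psi|$ and (16) give

$$1-o(1)\le\Big(B\int f_i+e^{-\kappa_0}\Big)^{1-\omega'}e^{2\kappa_0\omega'}.$$

Since $\kappa_0\omega'\le C\tau^2\kappa$ and $e^{-\kappa_0}=o(e^{-C\tau^2\kappa})$, the lower bound in (15) follows.

*Step 6: conclusion.* We have $K_{N-1}=1$, so (15) gives $\|f_N-1\|_2\to0$. The function $Q=\prod_{j\le N}Q_j(\xi_{2j})$ is admissible, and

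$$\mathrm E[f(\xi_0)Q^2\psi(\xi_{2N})]=\int\psi f_N$$

for bounded or polynomial $\psi$. By (12) and (13), $\int\hat Q^2d\bar\pi\to1$. Let $(\mu,W)=(\xi_0,\xi_{2N})$ under the probability measure proportional to $\hat Q^2\bar\pi$.

For (b), apply (12) and (13) with $\psi=T_{u'}\varphi$, uniformly in $|\varphi|\le1$. For (c), apply (12) to the polynomial $\hat Q^2S(\xi_{2N})$, which has degree $o(m)$ and norm $e^{o(m)}\|S\|_2$. Replacing $\hat Q$ by $Q$ costs at most $3e^{K-3J}\|S\|_{2r'}\le3e^{K-3J}C^K\|S\|_2=o(\|S\|_2)$.

For (a), put $a_m=e^{-2N\tau}$. Then $W=a_m\mu+\sqrt{1-a_m^2}\,Z'$, where $Z'$ is standard normal under the Gaussian law of the $z_j$. Given $\mu$, the actual density of the $z_j$ with respect to that law is a normalized square of a polynomial of degree $o(m)$. Its $L^2$ norm is $e^{o(m)}$ by hypercontractivity. The Cauchy–Schwarz inequality gives $\Pr(|Z'|^2>2m)\to0$. Take $c'=\eta/3$. ∎

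***Proof of Proposition 3*** Put $\ell=\log m$, $\epsilon=m^{-c'}$, $b=\epsilon\ell^4$, $D=\lceil2/c'\rceil+2$ and $e_j=x_j/\sqrt m$. Most designs satisfy

$$\max_j|e_j|\le2,\qquad\sum_je_je_j^\top\succeq\frac p{2m}\mathbf I_m,\qquad\max_{|A|\le k}\|\mathbf X_A\|_{\rm op}\le C\sqrt m,\tag{18}$$

$$\Big\|\sum_j(e_j^{\otimes l}-\mathrm Ee_j^{\otimes l})\Big\|_\flat\le\ell^2\sqrt{p/m},\qquad2\le l\le D.\tag{19}$$

The bounds (18) are standard. For (19), Wick's formula gives, for a tensor $S$ of order $a\ge1$,

$$\mathrm E\langle S,e_j^{\otimes a}\rangle^2\le Cm^{\lfloor a/2\rfloor-a}\|S\|_{\rm HS}^2\le C\|S\|_{\rm HS}^2/m.$$

Truncate at $|e_j|\le2$, which changes the means by an exponentially small amount. Each flattening is then a sum of bounded independent matrices with variance parameter at most $Cp/m$. The matrix Bernstein inequality (Tropp 2012) gives (19).

Fix such a design. If $F$ is a function bounded by one convolved with normal noise of variance at least $\sigma^2$, Bessel's inequality gives $\sup_x\|\nabla^lF(x)\|_{\rm HS}\le\sqrt{l!}\,\sigma^{-l}$. All test functions below are of this form.

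*Step 1: imitating a shift.* Let $|h|\le C\epsilon\sqrt m$, and write $h=\sum_jh_je_j$ with $h_j=e_j^\top(\sum_ie_ie_i^\top)^{-1}h$. By (18), $\sum_{j\in A}h_j^2\le C\epsilon^2m^3/p^2$ whenever $|A|\le k$. Thus at most $Cm/\ell^2$ coefficients exceed $\epsilon\ell m/p$ in absolute value. Put these directly into $\hat\beta$, and set them to zero in what follows.

Let the measure $\lambda$ give mass $\lambda_0=m/(p\ell^2)$ to each of $\pm b,\dots,\pm Db$. Solving a Vandermonde system gives a signed measure $\psi$ on $\{b,\dots,Db\}$, with masses at most $C/b$ in absolute value, such that $\int x^l\psi(dx)=\mathbf 1_{\{l=1\}}$ for $1\le l\le D$. For large $m$, the measure $\lambda+\theta h_j\psi$ is nonnegative for all $\theta\in[0,1]$.

Let $Y_\theta=\sum_jB_je_j$, where the $B_j$ are independent compound Poisson variables with these Lévy measures. The expected number of nonzero $B_j$ is at most $Cm/\ell^2$. With $U_\theta=Y_\theta+(1-\theta)h$,

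$$\frac d{d\theta}\mathrm EF(U_\theta)=\sum_jh_j\,\mathrm E\Big[\int\{F(U_\theta+xe_j)-F(U_\theta)\}\psi(dx)-e_j^\top\nabla F(U_\theta)\Big].$$

By Taylor's theorem this is $O(mb^D)=o(1)$. So a sparse combination plus $\sigma Z$ imitates $h+Y_0+\sigma Z$ in total variation.

We shall construct an independent $V$, with $|V|\le C\sqrt m$ with probability tending to one, such that

$$d_{\rm TV}\big(\epsilon V+Y_0+\sigma Z,\ \sqrt{\sigma^2+v_m}\,Z\big)\to0.\tag{20}$$

Applying Step 1 to $h+\epsilon V$, conditionally on $V$, then proves the proposition.

*Step 2: cancelling cumulants.* The $l$th cumulant tensor of $Y_0$ is $c_l\lambda_0b^l\sum_je_j^{\otimes l}$, with $c_l=0$ for odd $l$. Write it as $\bar\kappa_l+E_l$, where $\bar\kappa_l$ is its average over the design. Then $\bar\kappa_2=c_2b^2\ell^{-2}\mathbf I_m$, and $\|\bar\kappa_l\|_{\rm HS}\le Cb^l$ for $l\ge3$. By (19) and $\nu>1$,

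$$\eta_m:=\max_{2\le l\le D}\epsilon^{-l}\|E_l\|_\flat\le C\ell^{4D}\sqrt{m/p}$$

is polynomially small.

For independent standard normal vectors $G_i$ and symmetric tensors $A_l$ of order $l$, put

$$V=\sum_{i=1}^DG_i+\sum_{l=2}^DA_l[\,\cdot\,,G_1,\dots,G_{l-1}].$$

The cumulants of $V$ are sums over connected Wick diagrams (Janson 1997), whose vertices are the terms of $V$. No vertex is paired with itself, and each keeps a free index. Diagrams with at most one tensor vertex contribute $D\mathbf I_m\mathbf 1_{\{l=2\}}+l!A_l$ to the $l$th cumulant.

Let $R_l(A)$ be the sum of the other diagrams. Merging their tensor vertices one at a time and using Lemma 3 gives $\|R_l(A)\|_\flat\le C\max_j\|A_j\|_\flat^2$ when this maximum is at most one. The continuous map

$$A_l\mapsto-\{\epsilon^{-l}E_l+R_l(A)\}/l!$$

therefore preserves the ball $\max_l\|A_l\|_\flat\le\eta_m$. Choose a fixed point by Brouwer's theorem.

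Then $Y=\epsilon V+Y_0$ is centered, has covariance $v_m\mathbf I_m$ with $v_m=D\epsilon^2+c_2b^2\ell^{-2}$, and has cumulants $\bar\kappa_l$ for $3\le l\le D$. The nonlinear part of $V$ has second moment at most $Cm\eta_m^2$, so $|V|\le C\sqrt m$ with probability tending to one.

*Step 3: proof of (20).* For a tensor $S$ of order at least three, the Gaussian matrix series inequality (Tropp 2012), applied to each flattening, gives $(\mathrm E\|S[G_i]\|_\flat^4)^{1/4}\le C\sqrt\ell\,\|S\|_\flat$. Iterating this shows that the Jacobian of $V$ satisfies $\mathrm E\|\nabla V\|_{\rm op}^4\le C$.

We use iterated Gaussian integration by parts, as in Nourdin and Peccati (2010). Let $\mathsf N$ be the operator that multiplies the Hermite component of degree $j$ by $j$. For a tensor-valued polynomial $\Gamma$ in the $G_i$,

$$\mathrm E\langle\Gamma,\nabla^lF(V)\rangle=\langle\mathrm E\Gamma,\mathrm E\nabla^lF(V)\rangle+\mathrm E\langle\Gamma',\nabla^{l+1}F(V)\rangle,$$

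where $\Gamma'=\nabla\mathsf N^{-1}(\Gamma-\mathrm E\Gamma)(\nabla V)^\top$. For bounded degrees, hypercontractivity and the Jacobian bound give $\mathrm E\|\Gamma'\|_{\rm HS}^2\le C\,\mathrm E\|\Gamma\|_{\rm HS}^2$. Starting from $\Gamma=V$, we get

$$\mathrm E\,V^\top\nabla F(V)=\sum_{l=2}^D\frac{\langle\kappa_l(V),\mathrm E\nabla^lF(V)\rangle}{(l-1)!}+O\big(\sqrt m\,\sup\|\nabla^{D+1}F\|_{\rm HS}\big).$$

The coefficients are identified as the cumulants $\kappa_l(V)$ by taking $F(x)=e^{ia^\top x}$ and expanding at $a=0$.

If $\Lambda$ is the Lévy measure of $Y_0$, then $\mathrm EY_0^\top\nabla F(Y_0)=\int\mathrm E\,x^\top\nabla F(Y_0+x)\Lambda(dx)$. Taylor's theorem gives the analogous expansion for $Y_0$, with remainder $O(mb^{D+1})$.

For $|\varphi|\le1$, let $F_\theta(x)=\mathrm E\varphi(x+\sqrt{\sigma^2+(1-\theta^2)v_m}\,Z)$. Then

$$\frac d{d\theta}\mathrm EF_\theta(\theta Y)=\mathrm E\,Y^\top\nabla F_\theta(\theta Y)-\theta v_m\,\mathrm E\Delta F_\theta(\theta Y).$$

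Apply each expansion conditionally on the other summand of $Y$. The second order terms cancel, and the rest is at most

$$C\Big(\sum_{l=3}^D\|\bar\kappa_l\|_{\rm HS}+\sqrt m\,\epsilon^{D+1}+mb^{D+1}\Big)=o(1).$$

Integrating over $\theta\in[0,1]$ proves (20). ∎

## References

Arias-Castro E, Candès EJ, Plan Y (2011) Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. Ann Statist 39(5):2533–2556

von Bahr B, Esseen CG (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann Math Statist 36(1):299–303

Borell C (1982) Positivity improving operators and hypercontractivity. Math Z 180:225–234

Carpentier A, Collier O, Comminges L, Tsybakov AB, Wang Y (2020) Estimation of the $\ell_2$-norm and testing in sparse linear regression with unknown variance. arXiv:2010.13679

Dicker LH (2014) Variance estimation in high-dimensional linear models. Biometrika 101(2):269–284

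Donoho DL (2006) High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. Discrete Comput Geom 35(4):617–652

Donoho DL, Tanner J (2009) Counting faces of randomly projected polytopes when the projection radically lowers dimension. J Amer Math Soc 22(1):1–53

Garnett JB, Marshall DE (2005) Harmonic measure. Cambridge University Press, Cambridge

Goeman JJ, van de Geer SA, van Houwelingen HC (2006) Testing against a high dimensional alternative. J R Stat Soc Ser B 68(3):477–493

Green B, Tao T (2008) The primes contain arbitrarily long arithmetic progressions. Ann Math 167(2):481–547

Hopkins SB (2018) Statistical inference and the sum of squares method. PhD thesis, Cornell University

Ingster YI, Tsybakov AB, Verzelen N (2010) Detection boundary in sparse regression. Electron J Stat 4:1476–1526

Janson S (1997) Gaussian Hilbert spaces. Cambridge University Press, Cambridge

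Joseph A, Barron AR (2012) Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Trans Inform Theory 58(5):2541–2557

Krzakala F, Zdeborová L (2009) Hiding quiet solutions in random constraint satisfaction problems. Phys Rev Lett 102:238701

Mendel M, Naor A (2014) Nonlinear spectral calculus and super-expanders. Publ Math IHÉS 119:1–95

Nourdin I, Peccati G (2010) Cumulants on the Wiener space. J Funct Anal 258(11):3775–3791

O'Donnell R, Servedio RA, Tan LY (2020) Fooling Gaussian PTFs via local hyperconcentration. In: Proceedings of the 52nd ACM Symposium on Theory of Computing

Reeves G, Xu J, Zadik I (2019) The all-or-nothing phenomenon in sparse linear regression. In: Proceedings of the 32nd Conference on Learning Theory

Stein EM (1970) Topics in harmonic analysis related to the Littlewood–Paley theory. Princeton University Press, Princeton

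Tropp JA (2012) User-friendly tail bounds for sums of random matrices. Found Comput Math 12(4):389–434

Verzelen N (2012) Minimax risks for sparse regressions: ultra-high dimensional phenomenons. Electron J Stat 6:38–90

Wang R, Xu X (2021) A Bayesian-motivated test for high-dimensional linear regression models with fixed design matrix. Stat Pap 62:1821–1852

Zhong PS, Chen SX (2011) Tests for high-dimensional regression coefficients with factorial designs. J Amer Statist Assoc 106(493):260–274
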